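\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bu}{\mathbf{u}}

\title{The Limits of Interactive Verifiable Polynomial Evaluation\\ with an Arithmetic Verifier over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who has pre-computed a look-up table can check a server's evaluation of a polynomial with $d$ coefficients by repeatedly folding the polynomial, as Sahraei, Maddah-Ali and Avestimehr showed. In this paper we prove that folding is optimal for arithmetic users over large fields. Suppose that the user makes at most $V$ steps (field operations, zero tests, coin tosses and look-ups), always accepts an honest server, and works over a finite field with at least $2^{2^{8V}}$ elements. Suppose also that the server follows its answer with $h_1,\dots,h_r$ field elements in $r$ rounds, and that the user reads $t$ entries of a public table. Then information-theoretic soundness requires $t\prod_i(1+h_i)\ge d$, which is exactly what folding achieves. The table may be an arbitrary function of the coefficients and of any size, and the coins may be private. When equality holds, we show that soundness $1/2$ needs a table with $(r/\ln 2)^r\,t\prod_i h_i$ entries, which is tight within a factor of $4$. A doubly exponential condition on the field is necessary: over suitable extension fields of size $2^{2^{\Theta(V)}}$, we give a protocol with two rounds, one field element per round, and a single look-up.
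\end{abstract}

\section{Introduction}
Renting computation from an untrusted server is worthwhile only if checking an answer costs much less than producing it. Sahraei, Maddah-Ali and Avestimehr \cite{SMA} showed how to achieve this, without cryptographic assumptions, for the evaluation of a polynomial with $d$ coefficients. Their verifier (user) prepares a look-up table once. For each evaluation, the prover (server) splits the polynomial into $\eta$ parts and reports their values, and the verifier merges the parts by a random linear combination. After $\log_\eta d$ rounds the claim concerns a single entry of the table. We call this the \emph{folding protocol}.

Folding makes modest use of its setting. Its table is linear in the coefficients, its checks are linear, and its coins are public. Yet the initialization could compute anything, and nonlinear pre-processing is known to help with polynomial evaluation, where it halves the number of multiplications \cite{Pan}. Folding also pays a visible price. Its table has $c^r d$ entries for $r$ rounds, and for constant $c$ one run detects a lie with a probability that is exponentially small in $r$. Could a better table save rounds, shorten the messages, or avoid this price?

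Our objective is to answer these questions for verifiers that, like the one in \cite{SMA}, handle field elements only through arithmetic. Over large fields, no table improves on the message lengths of folding by even one element, and every protocol with optimal message lengths pays the same price. We also determine how large the field must be for this to hold.

\subsection{Setting and Objective.}\label{sec:setting}
Let $\F$ be a finite field of size $q$ and characteristic $p$. For $a\in\F^d$ let $f(X)=a_0+a_1X+\cdots+a_{d-1}X^{d-1}$. Both parties receive a point $x\in\F$. We write $\log$ for the binary logarithm. A \emph{protocol} has the following parts and properties.
\begin{itemize}
\item {\bf Initialization}: an arbitrary function $T:\F^d\to\F^N$ produces the table $T(a)$, which the prover also knows.
\item {\bf Interaction}: the prover claims a value $y$ for $f(x)$. In round $i\in[1:r]$, where $r\ge1$, the verifier sends a possibly empty challenge and the prover replies with $h_i\ge1$ field elements. We put $H=\sum_i h_i$.
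\item {\bf Arithmetic verifier}: the verifier is a computation tree (compare \cite{BO}). A node may load $x$ or a constant, look up the address written at the node, receive one element, or apply $+,-,\times,\div$ to earlier values. It may instead branch on whether an earlier value is zero, or on a private coin of any bias. A challenge is a list of earlier values, specified at the node where the round begins. Leaves accept or reject, and division by zero rejects. The \emph{cost} $V$ is the depth of the tree, and $t$ is the largest number of look-ups on a path. Every path receives all $1+H$ elements, so $V\ge1+t+H\ge2$.
\item {\bf Completeness}: for all $a$ and $x$, some prover claims $y=f(x)$ and is accepted with probability $1$.
\item {\bf Soundness $\gamma$}: for all $a$ and $x$, every prover who claims $y\ne f(x)$ is rejected with probability at least $\gamma$.
\end{itemize}
Anything that depends only on the outcomes of earlier branches, such as an address or a constant, is free. On the other hand, the verifier has no direct access to the bits of a field element, and drawing a uniform element of $\F$ costs $\log q$ coin tosses. We wish to know which parameters $(h_1,\dots,h_r,t,N,V)$ are achievable.

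\subsection{Related Work.}
The folding protocol \cite{SMA} was inspired by the low-degree test of \cite{FRI}. It is a close relative of the sum-check protocol \cite{LFKN} and of its version for tensor codes \cite{Meir}. An earlier non-interactive protocol \cite{SA} has cost $O(\sqrt d)$ and uses a secret key. The upper bounds in Theorems \ref{thm:main} and \ref{thm:table} are just the protocol of \cite{SMA} with its parameters retuned.

The closest lower bounds fall into two groups. The first allows arbitrary tables but no interaction. Miltersen \cite{Mil} showed that over fields that are large compared with the table, polynomial evaluation needs essentially $d$ look-ups. Wang and Yin \cite{WY} proved bounds for deterministically checked certificates. Our Lemma \ref{lem:hard} is a counting argument of Miltersen's kind. The second group allows interaction but prescribes the table. Gur and Rothblum \cite{GR} obtained trade-offs between rounds and cost for a verifier who queries the low-degree extension of the input, building on round reduction \cite{BM} and on the lower bounds of \cite{AW}. Their verifiers are Boolean and their bounds are asymptotic. Our bounds are incomparable with theirs: they restrict the verifier, but they cover every table and the main one is exact.

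Some restriction on the verifier is unavoidable. Kedlaya and Umans \cite{KU} build a table of $d^{1+\epsilon}\log^{1+o(1)}q$ bits from which $f(x)$ is computed in $\mathrm{polylog}(d)\log^{1+o(1)}q$ bit operations, with no prover at all. Our results show that an arithmetic verifier whose cost is independent of the field cannot imitate this, even with a prover and $o(\log d/\log\log d)$ rounds. Limits of arithmetic parties have also been studied in cryptography \cite{AAB} and in two-party communication \cite{BDHLM}. We know of no earlier lower bound for interactive polynomial evaluation with an arbitrary table.

\subsection{Main Results.}
The first theorem characterizes the achievable message lengths and numbers of look-ups.

\begin{theorem}\label{thm:main}
If $q\ge2^{2^{8V}}$, then every protocol as in Section \ref{sec:setting} with soundness $\gamma>0$ satisfies
\begin{equation}\label{eq:main}
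t\prod_{i=1}^r(1+h_i)\ge d.
\end{equation}
Conversely, if \eqref{eq:main} holds and $\gamma<1$, then a public-coin protocol with these parameters exists over every sufficiently large finite field, at a cost independent of the field.
\end{theorem}

One run of the protocol in \cite{SMA} has $d=\eta^r$ and $t=1$. One of its $\eta$ values per round is determined by the consistency check and need not be sent, so $h_i=\eta-1$ and \eqref{eq:main} is an equality. The second theorem finds the size of the table in this case.

\begin{theorem}\label{thm:table}
If $q\ge2^{2^{8V}}$, then every protocol for which \eqref{eq:main} is an equality satisfies
\[
\gamma\le\exp\Big(-r\big(t\,h_1\cdots h_r/N\big)^{1/r}\Big).
\]
In particular, soundness $1/2$ requires $N\ge N^*:=(r/\ln2)^r\,t\,h_1\cdots h_r$. Over every sufficiently large finite field, soundness $1/2$ is achieved with $N\le4N^*$.
\end{theorem}

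For $t=1$ and $h_i=\eta-1$, a table of size $c^rd$ therefore forces $\gamma\le e^{-r(1-1/\eta)/c}$. For the choice $\eta=(\log d)^\omega$ made in \cite{SMA}, soundness $1/2$ with these message lengths takes a table of size $d^{1+1/\omega\pm o(1)}$.

The third theorem shows that smaller fields can behave quite differently.

\begin{theorem}\label{thm:two}
Let $\F$ have degree $m\ge2d-1$ over a subfield of size $Q\ge\max\{256,8d\}$. Then there is a public-coin protocol with $r=2$, $h_1=h_2=t=1$, $N=Q$, soundness $1/2$ and cost $O(\log Q+\log m)$.
\end{theorem}

Here the left side of \eqref{eq:main} is $4$. If $Q\le d^{O(1)}$ then $V=O(\log\log q)$, so the threshold $2^{2^{8V}}$ is optimal up to the constant $8$. Together, the theorems determine the cost of verification.

\begin{corollary}\label{cor:cost}
Let $d$ be large and $1\le r\le\log d/\log\log d$. Over every finite field, a protocol with at most $r$ rounds and soundness $1/2$ has cost
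\[
V=\Omega\big(\min\{r\,d^{1/(r+1)},\ \log\log q\}\big).
\]
The first term is achieved, up to a constant factor, whenever $q\ge4rd^{1/(r+1)}$. The second is achieved for $r\ge2$ over the fields of Theorem \ref{thm:two} with $Q\le d^{O(1)}$.
\end{corollary}

\subsection{An Overview of the Proof.}
Suppose first that all checks are linear. Each outcome of the coins imposes equations on the prover's messages that involve $t$ table entries. Collect the equations of all outcomes that the prover cannot tell apart in the last round, and remove the $h_r$ variables of that round by Gaussian elimination. There are at most $h_r$ pivots, so each new equation comes from at most $1+h_r$ old ones. After doing this for every round, we are left with equations on $y$ that involve at most $t\prod_i(1+h_i)$ entries each. Fewer than $d$ entries cannot determine $f(x)$ for typical $a$ and $x$. So if \eqref{eq:main} fails, the equations on $y$ are vacuous, and back-substitution produces a prover who lies and is never caught.

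Nonlinear checks cause two difficulties. Resultants do not guarantee a root common to many equations, and a common root need not lie in $\F$. We overcome both by staying infinitesimally close to the honest prover. The dishonest prover claims $f(x)+\theta$ for a formal variable $\theta$, and its messages are power series whose constant terms are the honest messages. Our elimination, a local variant of the projection in Collins's cylindrical decomposition \cite{Col}, prevents the honest root of each pivot from splitting. The nearby root is then unique, and hence both common and rational. The resulting strategies form an absolutely irreducible curve, and the Weil bound supplies a dishonest strategy over $\F$.

To bound the table we exploit the freedom in choosing pivots. When \eqref{eq:main} is an equality, an equation that constrains $y$ cannot afford to use any table entry twice. If the table is small, the prover can force such a repetition by giving up a few outcomes of the coins.

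\section{Constructing a Dishonest Prover}
In this section we fix a protocol with $q\ge2^{2^{8V}}$.

\subsection{Preliminaries.}
Fix $a$, $x$ and a deterministic honest prover who is always accepted. A \emph{run} is a root-to-leaf path of the verifier that is followed with positive probability against this prover. There are at most $2^V$ runs. A \emph{position} of level $i\in[1:r]$ is the sequence of the first $i$ challenges of some run. The \emph{game tree} has a root at level $0$, the positions at levels $1$ to $r$, and the runs as its leaves at level $r+1$.

We introduce variables $X$ for the point, $U_1,\dots,U_N$ for the table, $Y$ for the claim, and $Z_1,\dots,Z_H$ for the later elements in the order received. The \emph{block} of the root is $Y$, and the block of a position of level $i$ consists of the $h_i$ variables of round $i$. The \emph{honest values} at a vertex are $X=x$, $U=T(a)$, and the honest messages up to and including that vertex. A polynomial in these variables is \emph{inert} at a non-leaf vertex $v$ if it becomes the zero polynomial once all variables outside the block of $v$ receive their honest values.

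By the usual rules for fractions, without cancellation, each value computed by the verifier is a quotient $\phi/\psi$ of polynomials of degree at most $2^V$. These polynomials depend only on the node. The \emph{equations of a run} are the numerators of the values that the run tests and finds to be zero. They vanish at the honest values.

The Hasse derivative $\partial^{(j)}g$ of a polynomial $g(Z)$ is the coefficient of $W^j$ in $g(Z+W)$. A root has multiplicity at least $e$ exactly when the derivatives of all orders below $e$ vanish there. We write $\mathrm{Res}_{\nu,\Delta}$ for the Sylvester determinant, of order $\nu+\Delta$, of two polynomials in $Z$ with formal degrees $\nu$ and $\Delta$. If $g=c\prod_{i=1}^\nu(Z-\alpha_i)$ and $\deg G\le\Delta$, then
\begin{equation}\label{eq:res}
\mathrm{Res}_{\nu,\Delta}(g,G)=c^\Delta\prod_{i=1}^\nu G(\alpha_i).
\end{equation}
We use two published results.
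\begin{itemize}
\item {\bf B\'ezout's inequality} \cite{Hei}: the degrees of the irreducible components of the zero set of $k$ polynomials of degree at most $B$ sum to at most $B^k$. A polynomial of degree $e$ that does not vanish identically on an irreducible curve of degree $\delta$ has at most $\delta e$ zeros on it.
\item {\bf The Weil bound} \cite[Theorem 7.1]{CM}: if $q>4\delta^2$, then an absolutely irreducible affine curve of degree at most $\delta$ defined over $\F$, in a space of any dimension, has at least $q-\delta^2\sqrt q-5\delta^{13/3}$ points over $\F$.
\end{itemize}

\subsection{The Elimination Phase.}
Algorithm \ref{alg:step} removes the last variable $Z$ from a list of polynomials. We write $\bu$ for the other variables and $(\bar\bu,\bar z)$ for the honest values. Every polynomial that the algorithm outputs vanishes at $\bar\bu$.

\begin{algorithm}[ht]
\caption{One Elimination Step}\label{alg:step}
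\begin{algorithmic}[1]
\Statex {\bf Input:} a list of polynomials $g(\bu,Z)$ of degree at most $\Delta$ that vanish at $(\bar\bu,\bar z)$.
\State Call $g$ \emph{active} if $g(\bar\bu,Z)$ is not the zero polynomial.
\State Output all coefficients, with respect to $Z$, of each inactive $g$. Stop if no $g$ is active.
\State Choose an active $g$ as the \emph{pivot}, and let $\nu=\deg g(\bar\bu,Z)\ge1$.
\State Output the coefficients of $Z^j$ in $g$ for $j>\nu$. Let $\tilde g$ be $g$ with these terms deleted.
\For{each $g'$ that is active or is one of $\partial^{(1)}g,\dots,\partial^{(\nu-1)}g$}
\State Let $\chi_{g'}(\bu,W)=\mathrm{Res}_{\nu,\Delta}(\tilde g,\,W-g')$.
\State Output those coefficients of $\chi_{g'}$, with respect to $W$, that vanish at $\bar\bu$.
\EndFor
\end{algorithmic}
\end{algorithm}

Given a set $A$ of runs, we process the game tree from the leaves up. The \emph{outputs} of a run are its equations if it belongs to $A$, and it has no outputs otherwise. The \emph{inputs} of a position are the outputs of all its children, listed with repetitions. Its outputs are obtained by applying Algorithm \ref{alg:step} once for each variable of its block, starting from the last. The step that removes $Z_{H-j}$ uses $\Delta=2^{V5^j}$, which is justified before Lemma \ref{lem:hard}. A \emph{plan} is a choice of $A$ and of all pivots. A \emph{plan at $v$} is such a choice for the subtree of $v$.

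We next track the table entries on which an output depends. Each polynomial that arises at a position $v$ has an \emph{origin} among the inputs of $v$. An input is its own origin. A coefficient or derivative of $g$ has the origin of $g$, and a coefficient of $\chi_{g'}$ has the origin of $g'$. We attach to every output a set of addresses, called its \emph{label}:
\begin{itemize}
\item An output of a run is labelled with the addresses that the run looks up.
\item An output of a position $v$ whose origin is inert at $v$ keeps the label of its origin.
\item Any other output of $v$ is labelled with the union of the labels of its origin and of the origins of all pivots at $v$.
\end{itemize}
Let $D_{r+1}=t$ and $D_i=(1+h_i)D_{i+1}$, so that $D_1$ is the left side of \eqref{eq:main}.

\begin{lemma}\label{lem:label}
Let $v$ be a vertex of level $i\ge1$. In (ii) and (iii), assume that $i\le r$ and $t\ge1$.
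\begin{enumerate}
\item[(i)] An output of $v$ involves $U_j$ only if $j$ is in its label, and the label has at most $D_i$ elements.
\item[(ii)] If some output label has $D_i$ elements, then $v$ has $h_i+1$ inputs that are not inert at $v$ and whose labels are pairwise disjoint and of size $D_{i+1}$.
\item[(iii)] If an input $g$ is not inert at $v$, then the pivots at $v$ can be chosen so that every output label of size $D_i$ contains the label of $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Until a polynomial with origin $g$ becomes active, the polynomials with origin $g$ are just the coefficients of $g$ with respect to the variables removed so far. They remain inactive through all $h_i$ steps exactly when every coefficient of $g$ with respect to the whole block vanishes at the honest values, that is, when $g$ is inert. Thus an inert input produces only its own coefficients and is never the origin of a pivot. By induction on the steps, any other polynomial involves only table variables of its origin and of the origins of earlier pivots.

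There are at most $h_i$ pivots, so (i) follows by induction on the level. Since $D_i>D_{i+1}$, a label of size $D_i$ is a union of at most $h_i+1$ labels of inputs that are not inert. Each has size at most $D_{i+1}$, which gives (ii). For (iii), some polynomial with origin $g$ becomes active at some step. At the first such step, choose it as the pivot.
\end{proof}

The outputs depend on $a$, $x$, the honest prover and the plan, but they always come from a small family that depends only on the verifier. Indeed, the verifier has at most $2^V$ test nodes, and their numerators have degree at most $2^V$. Suppose that the list in Algorithm \ref{alg:step} is drawn from a family of at most $\Delta$ polynomials of degree at most $\Delta$, where $\Delta\ge4$. Counting the choices of $g$, $\nu$, $g'$ and a coefficient, there are at most
\[
\Delta(\Delta+1)+\Delta\cdot\Delta\cdot2\Delta\cdot(\Delta+1)\le\Delta^5
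\]
possible outputs, each of degree at most $2\Delta^2\le\Delta^5$. As $H\le V$, all outputs of level $1$ belong to a fixed family $\mathcal G\subset\F[X,U,Y]$ of at most $B$ polynomials of degree at most $B$, where
\[
B=2^{V5^V}.
\]

\begin{lemma}\label{lem:hard}
If $d\le2^V$, then there is a pair $(a,x)$ for which, under every plan, each output of level $1$ whose label has fewer than $d$ elements is inert at the root.
\end{lemma}
\begin{proof}
Say that $g\in\mathcal G$ \emph{serves} $(a,x)$ if it involves fewer than $d$ table variables and $g(x,T(a),Y)$ is a nonzero polynomial with root $f(x)$. If the lemma fails, then every pair is served. For each $a$, choose $g_a$ that serves $(a,x)$ for at least $q/B$ points $x$.

We count the tuples $(a,x_1,\dots,x_d)$ in which the $x_i$ are distinct and $g_a$ serves every $(a,x_i)$. Since $q\ge2Bd$, there are at least $q^d(q/2B)^d$ of them. On the other hand, such a tuple is determined by $g_a$, the values of its table variables, the points $x_i$, and the values $f(x_i)$. Given the rest, there are at most $B$ choices for each $f(x_i)$. Hence
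\[
q^d(q/2B)^d\le B\cdot q^{d-1}\cdot q^d\cdot B^d .
\]
This gives $q\le(2B^3)^d$, so $\log q\le2^V(1+3V5^V)<2^{8V}$, a contradiction.
\end{proof}

\subsection{The Lifting Phase.}
We now reverse the elimination over the ring $\cO=\bigcup_{e\ge0}\F[[\theta^{1/p^e}]]$. Its fraction field $L$ is perfect, and $\F$ is algebraically closed in $L$. The algebraic closure $\overline L$ is algebraic over the complete field $\F((\theta))$. So the $\theta$-adic valuation extends uniquely to $\overline L$, and all automorphisms of $\overline L$ over $L$ preserve it. An element of nonnegative valuation has a \emph{residue} in $\overline\F$. For an element of $\cO$, the residue is its constant term.

\begin{lemma}\label{lem:lift}
Let $\bu$ be a vector over $\cO$ with residue $\bar\bu$ at which all outputs of Algorithm \ref{alg:step} vanish. Then there is $z\in\cO$ with residue $\bar z$ such that the whole input list vanishes at $(\bu,z)$.
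\end{lemma}
\begin{proof}
The inactive polynomials vanish at $(\bu,z)$ for every $z$. If there is no pivot, take $z=\bar z$. Otherwise the pivot satisfies $g(\bu,Z)=\tilde g(\bu,Z)$, and the leading coefficient $c$ of this polynomial is a unit of $\cO$. Its roots $\alpha_1,\dots,\alpha_\nu\in\overline L$ therefore have nonnegative valuation. Their residues $\bar\alpha_i$ are the roots of $g(\bar\bu,Z)$, with multiplicity.

For each $g'$ in line 5, equation \eqref{eq:res} gives $\chi_{g'}(\bu,W)=c^\Delta\prod_i(W-g'(\bu,\alpha_i))$. Consider the sets
\[
I=\{i:g'(\bu,\alpha_i)=0\}\ \subseteq\ \bar I=\{i:g'(\bar\bu,\bar\alpha_i)=0\}.
\]
At $W=0$, the polynomial $\chi_{g'}(\bu,W)$ vanishes to order $|I|$, and $\chi_{g'}(\bar\bu,W)$ vanishes to order $|\bar I|$. By line 7, each coefficient that vanishes at $\bar\bu$ also vanishes at $\bu$. Hence $|I|\ge|\bar I|$, and so $I=\bar I$.

Let $e\ge1$ be the multiplicity of $\bar z$ in $g(\bar\bu,Z)$, and let $z$ be any $\alpha_i$ with residue $\bar z$. Since $I=\bar I$ for every $g'$, all active polynomials vanish at $(\bu,z)$, and so do $\partial^{(1)}g,\dots,\partial^{(e-1)}g$. Thus $z$ is a root of $g(\bu,Z)$ of multiplicity at least $e$. Only $e$ of the $\alpha_i$ have residue $\bar z$, so all of them equal $z$.

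An automorphism of $\overline L$ over $L$ fixes $\bar z\in\F$ and preserves the valuation. It therefore sends $z$ to a root with residue $\bar z$, which must be $z$ itself. As $L$ is perfect, $z\in L$, and hence $z\in\cO$.
\end{proof}

\begin{lemma}\label{lem:cheat}
Suppose that, under a plan with set of runs $A$, all outputs of level $1$ are inert at the root. Then some prover claims $y\ne f(x)$ and is accepted with probability at least $\Pr[A]$.
\end{lemma}
\begin{proof}
A \emph{strategy} assigns a value to $Y$ and, separately for each position, values to its block. It has $M\le V2^V\le4^V$ coordinates. A polynomial on a run becomes a polynomial in these coordinates when we substitute $x$, $T(a)$ and the coordinates of the positions on that run.

\smallskip\noindent{\it A formal strategy.} Put $Y=f(x)+\theta$. All outputs of level $1$ vanish there because they are inert. Descend the game tree, applying Lemma \ref{lem:lift} once for each variable at each position. This gives a strategy $\xi\in\cO^M$ that satisfies the equations of every run in $A$ and whose residue is the honest strategy.

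\smallskip\noindent{\it A curve of strategies.} Each coordinate of $\xi$ other than $Y$ is a root of a polynomial $Z-\bar z$ or $\tilde g$. The coefficients of this polynomial depend on earlier coordinates only, and its leading coefficient is nonzero at $\xi$. So $\F(\xi)$ has transcendence degree $1$ over $\F$, and the polynomials over $\F$ that vanish at $\xi$ define a curve $C$. The curve is absolutely irreducible, because $\F$ is perfect and algebraically closed in $\F(\xi)\subseteq L$.

Consider the zero set of the $M-1$ polynomials just mentioned. On the open set where their leading coefficients are nonzero, it has finitely many points for each value of $Y$, and so has dimension at most $1$. The curve $C$ lies in the zero set and meets this open set, so it is an irreducible component. By B\'ezout's inequality,
\[
\deg C\le B^M\le\delta:=2^{40^V}.
\]

\smallskip\noindent{\it A strategy over $\F$.} List the values $\phi/\psi$ computed on all runs, together with $0/1$. The list has at most $4^V$ members. Let $\Pi$ be the product of $Y-f(x)$, all denominators $\psi$, and the polynomials $\phi\psi'-\phi'\psi$ for all pairs of members that differ under the honest strategy. Then $\deg\Pi\le1+8^V+16^V2^{V+1}\le\delta$. Moreover $\Pi(\xi)\ne0$, since the first factor is $\theta$ and the others have nonzero residues. Hence $\Pi$ has at most $\delta^2$ zeros on $C$. As $V\ge2$, we have $q\ge\delta^{40}$, so the Weil bound gives more than $\delta^2$ points of $C$ over $\F$. Choose such a point $\xi^*$ with $\Pi(\xi^*)\ne0$.

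\smallskip\noindent{\it Playing the strategy.} The claim of $\xi^*$ is false. Recompute the values on each run of $A$ using $\xi^*$. No division by zero occurs. Tested values that were zero remain zero because $\xi^*\in C$, and the others remain nonzero because $\Pi(\xi^*)\ne0$. Furthermore, values that were different remain different. So two runs through different positions of level $i$ still differ in their first $i$ challenges.

In round $i$, the prover looks for a run in $A$ whose first $i$ recomputed challenges are those received. If there is one, its position of level $i$ is uniquely determined, and the prover sends the values that $\xi^*$ assigns to this position. By induction along the path, whenever the coins fall as in a run of $A$, the verifier follows that run and accepts.
\end{proof}

\section{Performance Analysis}
Note first that $D_1\le2^{t+H}\le2^{V-1}$.

\medskip\noindent{\bf Message Lengths and Look-ups} (the lower bound in Theorem \ref{thm:main}): Suppose that $D_1<d$. By setting the higher coefficients to zero we may assume that $d=D_1+1\le2^V$. Take the pair $(a,x)$ from Lemma \ref{lem:hard} and any plan in which $A$ contains all runs. By Lemma \ref{lem:label}(i), every label of level $1$ has fewer than $d$ elements, so every output of level $1$ is inert at the root. By Lemma \ref{lem:cheat}, a false claim is accepted with probability $1$. This contradicts $\gamma>0$.

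\medskip\noindent{\bf Size of the Table} (the lower bound in Theorem \ref{thm:table}): Now $D_1=d$, so $t\ge1$. Again take $(a,x)$ from Lemma \ref{lem:hard}. Let $v$ be a vertex of level $i\ge1$.

An output of $v$ is \emph{dangerous} if its label has $D_i$ elements and it is not inert at the parent of $v$. A plan at $v$ is \emph{safe} if $v$ has no dangerous output, and \emph{full} if it includes all runs in the subtree of $v$. Let $\gamma_v$ be the minimum, over safe plans at $v$, of the probability of the omitted runs conditioned on $v$. Omitting all runs is safe, so $\gamma_v\le1$. Call $v$ \emph{live} if $\gamma_v>0$, that is, if no full plan at $v$ is safe. For live $v$, define
\[
\Lambda_v=\{j\in[1:N]:\text{under some full plan at $v$, every dangerous output has $j$ in its label}\}.
\]
For a live run, $\Lambda_v$ is its label, which has exactly $t$ elements. Put $P_i=t\,h_i\cdots h_r$.

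\begin{lemma}\label{lem:gap}
If $v$ is a live position of level $i$ and $k=r+1-i$, then $\Lambda_v\ne\emptyset$ and
\[
\gamma_v\le\exp\big(-k\,(P_i/|\Lambda_v|)^{1/k}\big).
\]
\end{lemma}
\begin{proof}
We use induction on $k$. The position $v$ has a live child. Otherwise, by Lemma \ref{lem:label}(ii), safe full plans at its children would combine into a safe full plan at $v$.

We claim that $\Lambda_w\subseteq\Lambda_v$ for every live child $w$. Let $j\in\Lambda_w$. Use the full plan that witnesses this at $w$, and arbitrary full plans at the other children. Since $w$ is live, it has a dangerous output $g$, and $j$ is in the label of $g$. Choosing the pivots at $v$ by Lemma \ref{lem:label}(iii) shows that $j\in\Lambda_v$. In particular, $\Lambda_v\ne\emptyset$.

Now draw $h_i$ addresses from $\Lambda_v$ uniformly and independently. If a live child $w$ has a drawn address in $\Lambda_w$, use at $w$ the full plan that witnesses it. At every other child use an optimal safe plan. Each dangerous output of a child then has one of the $h_i$ drawn addresses in its label, so no $h_i+1$ of these labels are pairwise disjoint. By Lemma \ref{lem:label}(ii), the resulting plan at $v$ is safe for any choice of pivots. Averaging over the addresses, with $w$ ranging over the live children, we obtain
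\[
\gamma_v\le\sum_w\Pr[w\mid v]\Big(1-\frac{|\Lambda_w|}{|\Lambda_v|}\Big)^{h_i}\gamma_w
\le\max_w\ \gamma_w\exp\Big(-\frac{h_i|\Lambda_w|}{|\Lambda_v|}\Big).
\]
If $k=1$, then $|\Lambda_w|=t$ and we are done. If $k>1$, apply the induction hypothesis to $\gamma_w$ and use the inequality of arithmetic and geometric means:
\[
\frac{h_i|\Lambda_w|}{|\Lambda_v|}+(k-1)\Big(\frac{P_{i+1}}{|\Lambda_w|}\Big)^{1/(k-1)}\ge k\Big(\frac{P_i}{|\Lambda_v|}\Big)^{1/k}.\qedhere
\]
\end{proof}

Choose an optimal safe plan at each position of level $1$. Every output of level $1$ is then inert at the root. If its label has $d$ elements, this holds because the plan is safe, and otherwise it holds by Lemma \ref{lem:hard}. Since $|\Lambda_v|\le N$, Lemma \ref{lem:gap} bounds the probability of the omitted runs by $\exp(-r(P_1/N)^{1/r})$. By Lemma \ref{lem:cheat}, this also bounds $\gamma$.

\subsection{The Optimal Choice of the Parameters.}
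For the upper bounds we run the protocol of \cite{SMA} with a separate folding factor in each round. Pad $f$ with zeros until it has $D_1$ coefficients. In round $i$, write the current polynomial as $\sum_{s=0}^{h_i}X^sf_s(X^{1+h_i})$, and let $x$ and $y$ be the current point and claim. The prover sends claims $y_s$ for $f_s(x^{1+h_i})$, where $s\in[1:h_i]$, and the verifier sets $y_0=y-\sum_{s\ge1}x^sy_s$. The verifier then draws $\alpha$ from a fixed set of $n_i$ field elements, and $\alpha$ is the challenge of the next round, if there is one. The new polynomial, point and claim are
\[
\sum_s\alpha^sf_s,\qquad x^{1+h_i},\qquad\sum_s\alpha^sy_s .
\]
After $r$ rounds the polynomial has $t$ coefficients. The table stores them for every sequence of draws, and the verifier checks the last claim directly.

An honest prover is always accepted. If a claim is false, then so is some $y_s$, and the next claim is true for at most $h_i$ values of $\alpha$. So the protocol has
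\[
\gamma=\prod_i(1-h_i/n_i),\qquad N=t\prod_in_i,\qquad V=O\Big(t+H+\sum_i\log n_i\Big)
\]
over every field with $q\ge\max_in_i$. Taking the $n_i$ large completes the proof of Theorem \ref{thm:main}.

For soundness $1/2$, put $\sigma=(\ln2)/r$ and $n_i=\lceil h_i/(1-e^{-\sigma})\rceil$. Since $1/(1-e^{-\sigma})\le1+1/\sigma$, we have $n_i\le(h_i/\sigma)(1+2\sigma)$. Hence $N\le e^{2\sigma r}N^*=4N^*$, which completes the proof of Theorem \ref{thm:table}.

\begin{proof}[Proof of Corollary \ref{cor:cost}]
Either $V>\frac18\log\log q$, or \eqref{eq:main} holds. In the second case, the inequality of arithmetic and geometric means gives
\[
V\ge t+H\ge(r+1)d^{1/(r+1)}-r=\Omega(rd^{1/(r+1)}),
\]
where missing rounds are counted with $h_i=0$. For the upper bound, take $t=1+h_i=\lceil d^{1/(r+1)}\rceil$ above. Then $n_i\le4rd^{1/(r+1)}$ and $V=O(rd^{1/(r+1)}+r\log r)$, where $r\log r\le\log d=O(rd^{1/(r+1)})$. The last assertion follows from Theorem \ref{thm:two}, which is proved below.
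\end{proof}

\section{Discussion: The Role of the Field}
The folding verifier works unchanged over every finite extension of its field. For any verifier with this property, our lower bounds need no assumption on $q$, since we may pass to a large extension. Among such verifiers, cost $O(d^\epsilon)$ with fixed $0<\epsilon<1$ takes exactly $\lceil1/\epsilon\rceil-1$ rounds, and polylogarithmic cost takes $\Theta(\log d/\log\log d)$ rounds. We now show that a verifier who is tailored to the field and may toss about $\log\log q$ coins can do much better.

\subsection{Two Rounds over Extension Fields.}
The idea behind Theorem \ref{thm:two} is that one element of a large extension field can hold an entire linear PCP in the sense of \cite{IKO,BBCGI}, and a second element can certify the answer to a query. The PCP itself uses the familiar expression of an inner product as the middle coefficient of a product of polynomials.

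Let $\K$ be the subfield of size $Q$, let $\F=\K(\zeta)$, and let $\tau:\F\to\K$ be the trace. We recall two standard facts. First, $\tau(E)=0$ if and only if $E=z^Q-z$ for some $z\in\F$. Second, the trace form is nondegenerate. As $m\ge2d-1$, the values $\tau(\pi\zeta^j)$ for $j\in[0:2d-2]$ can therefore be prescribed arbitrarily by the choice of $\pi\in\F$.

We also need a small-bias list \cite{NN}: a list of $8m$ elements $\beta\in\F$ such that, for each $b\ne0$, fewer than a quarter of them satisfy $\tau(\beta b)=0$. A random list fails for a given $b$ with probability at most $2^{8m}Q^{-2m}\le1/q$, so a good list exists. Its members are constants of the verifier, independent of $a$ and $x$.

The table consists of the values $f(u)$ for $u\in\K$. Define
\[
G(W)=f(W)\sum_{i=0}^{d-1}x^iW^{d-1-i}=\sum_{j=0}^{2d-2}G_jW^j,\qquad\text{so that }G_{d-1}=f(x).
\]
After the claim $y$, the parties proceed as follows.
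\begin{enumerate}
\item The verifier sends a random $\beta$ from the list. The prover sends $\pi$ such that $\tau(\pi\zeta^j)=\tau(\beta G_j)$ for all $j\in[0:2d-2]$.
\item The verifier sends a random $u\in\K$ and computes
\[
E=\pi\sum_{j=0}^{2d-2}(\zeta u)^j-\beta G(u)+u^{2d-1}(\pi\zeta^{d-1}-\beta y).
\]
The prover sends $z$, and the verifier accepts if $z^Q-z=E$.
\end{enumerate}

\noindent{\bf Completeness}: Since $u\in\K$, we have
\begin{equation}\label{eq:trace}
\tau(E)=\sum_{j=0}^{2d-2}u^j\,\tau(\pi\zeta^j-\beta G_j)+u^{2d-1}\tau(\pi\zeta^{d-1}-\beta y).
\end{equation}
For an honest prover every term vanishes, so a suitable $z$ exists.

\smallskip\noindent{\bf Soundness}: Let $y\ne f(x)$. With probability at least $3/4$ we have $\tau(\beta y)\ne\tau(\beta f(x))$. In that case the coefficients of $u^{d-1}$ and $u^{2d-1}$ in \eqref{eq:trace} differ, whatever $\pi$ is. So \eqref{eq:trace} is a nonzero polynomial in $u$, and it vanishes with probability at most $(2d-1)/Q\le1/4$. If it does not vanish, no $z$ is accepted.

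\smallskip\noindent{\bf Cost}: The verifier tosses $O(\log Q+\log m)$ coins and looks up only $f(u)$. The two geometric sums and the powers take $O(\log d+\log Q)$ steps by repeated squaring. This proves Theorem \ref{thm:two}.

\subsection{Real, Complex and Multivariate Polynomials.}
The lower bounds of Theorems \ref{thm:main} and \ref{thm:table} hold over $\mathbb C$ and $\mathbb R$ for every finite cost, even if a real verifier may test signs. Lemmas \ref{lem:label}, \ref{lem:lift} and \ref{lem:gap} are unchanged, with $\cO=\F[[\theta]]$. In Lemma \ref{lem:cheat}, the coordinates of $\xi$ are algebraic power series, so they converge near $0$. Substituting a small nonzero $\theta$ gives $\xi^*$ and preserves all strict inequalities.

For Lemma \ref{lem:hard}, let $\F_0$ be the field generated by the verifier's constants. Take $a_0,\dots,a_{d-1}$ algebraically independent over $\F_0$, and $x$ transcendental over $\F_0(a,T(a))$. If an output $g$ serves $(a,x)$, then $g(X,T(a),f(X))=0$ identically, and $g(s,T(a),Y)\ne0$ for all but finitely many integers $s$. So $d$ values $f(s)$, and hence all the $a_i$, are algebraic over a field generated by $\F_0$ and fewer than $d$ table entries. This is impossible.

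The lower bounds also carry over to polynomials in $n$ variables of degree below $d$ in each, with $d^n$ in place of $d$. Indeed, as observed in \cite{SMA}, evaluating at $(x,x^d,\dots,x^{d^{n-1}})$ turns a multivariate protocol into a univariate one. This adds $O(n\log d)$ to the cost $V$ in the condition on $q$.

Two questions remain open. Theorem \ref{thm:table} gives no bound on the table when \eqref{eq:main} is strict. Also, Theorem \ref{thm:two} relies on a subfield, and we have not determined the right threshold for prime fields.

\begin{thebibliography}{99}

\bibitem{AW} {\sc Aaronson, S., and Wigderson, A.} Algebrization: A new barrier in complexity theory. {\em ACM Transactions on Computation Theory 1}, 1 (2009).

\bibitem{AAB} {\sc Applebaum, B., Avron, J., and Brzuska, C.} Arithmetic cryptography. {\em Journal of the ACM 64}, 2 (2017).

\bibitem{BM} {\sc Babai, L., and Moran, S.} Arthur--Merlin games: A randomized proof system, and a hierarchy of complexity classes. {\em Journal of Computer and System Sciences 36}, 2 (1988).

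\bibitem{BO} {\sc Ben-Or, M.} Lower bounds for algebraic computation trees. In {\em STOC} (1983).

\bibitem{FRI} {\sc Ben-Sasson, E., Bentov, I., Horesh, Y., and Riabzev, M.} Fast Reed--Solomon interactive oracle proofs of proximity. In {\em ICALP} (2018).

\bibitem{BDHLM} {\sc Blanc, M., Dwivedi, P., Hansen, M. R. D., Limaye, N., and Mahajan, M.} Tight lower bounds for algebraic communication and applications. {\em arXiv:2609.17082} (2026).

\bibitem{BBCGI} {\sc Boneh, D., Boyle, E., Corrigan-Gibbs, H., Gilboa, N., and Ishai, Y.} Zero-knowledge proofs on secret-shared data via fully linear PCPs. In {\em CRYPTO} (2019).

\bibitem{CM} {\sc Cafure, A., and Matera, G.} Improved explicit estimates on the number of solutions of equations over a finite field. {\em Finite Fields and Their Applications 12}, 2 (2006).

\bibitem{Col} {\sc Collins, G. E.} Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In {\em Automata Theory and Formal Languages}, LNCS 33 (1975).

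\bibitem{GR} {\sc Gur, T., and Rothblum, R. D.} A hierarchy theorem for interactive proofs of proximity. In {\em ITCS} (2017).

\bibitem{Hei} {\sc Heintz, J.} Definability and fast quantifier elimination in algebraically closed fields. {\em Theoretical Computer Science 24}, 3 (1983).

\bibitem{IKO} {\sc Ishai, Y., Kushilevitz, E., and Ostrovsky, R.} Efficient arguments without short PCPs. In {\em CCC} (2007).

\bibitem{KU} {\sc Kedlaya, K. S., and Umans, C.} Fast polynomial factorization and modular composition. {\em SIAM Journal on Computing 40}, 6 (2011).

\bibitem{LFKN} {\sc Lund, C., Fortnow, L., Karloff, H., and Nisan, N.} Algebraic methods for interactive proof systems. {\em Journal of the ACM 39}, 4 (1992).

\bibitem{Meir} {\sc Meir, O.} IP = PSPACE using error-correcting codes. {\em SIAM Journal on Computing 42}, 1 (2013).

\bibitem{Mil} {\sc Miltersen, P. B.} On the cell probe complexity of polynomial evaluation. {\em Theoretical Computer Science 143}, 1 (1995).

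\bibitem{NN} {\sc Naor, J., and Naor, M.} Small-bias probability spaces: Efficient constructions and applications. {\em SIAM Journal on Computing 22}, 4 (1993).

\bibitem{Pan} {\sc Pan, V. Ya.} Methods of computing values of polynomials. {\em Russian Mathematical Surveys 21}, 1 (1966).

\bibitem{SA} {\sc Sahraei, S., and Avestimehr, A. S.} INTERPOL: Information theoretically verifiable polynomial evaluation. {\em arXiv:1901.03379} (2019).

\bibitem{SMA} {\sc Sahraei, S., Maddah-Ali, M. A., and Avestimehr, S.} Interactive verifiable polynomial evaluation. {\em arXiv:1907.04302} (2019).

\bibitem{WY} {\sc Wang, Y., and Yin, Y.} Certificates in data structures. In {\em ICALP} (2014).

\end{thebibliography}
\end{document}
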